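# Unavoidable Overcount of Boundary Pieces of ReLU Classifiers: The Limits of Tropical Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Piwek, Klukowski and Hu count the boundary pieces of a ReLU classifier by writing it as a difference of two convex piecewise-affine functions. Their count depends on this representation. We ask how close it can come to the geometric number of pieces when the representation is chosen optimally.

For a decision boundary made of $m$ convex pieces in $\mathbb R^d$, the optimal count is always $O(m^{d-1}\log m)$ and can be $\Omega(m^{d-1})$. The worst case is exactly $\Theta(m^{d-1})$ for pieces of bounded complexity and $d\ge3$.

An exponent linear in $d$ remains when the boundary is free to move. We construct a finite data set, labelled by disjoint convex polytopes with $m$ facets in total, on which every sufficiently accurate classifier has count $\Omega(m^{\lfloor d/2\rfloor/2})$. For almost every choice of weights, in every fully connected architecture, these pieces lie in distinct hyperplanes. Networks that fit the data with a simple boundary therefore exist, but form a null set.

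## 1 Background

The predictions of a binary classifier depend only on the sign of its output. Piwek et al. (2023) therefore propose to measure and regularize the decision boundary itself, and for ReLU networks they measure it by its number of affine pieces. Building on the tropical description of networks (Zhang et al., 2018; Alfarra et al., 2023), they write the output as a difference of two maxima of affine functions. They then read the count off the upper convex hull of the corresponding dual points.

They observe that most of the dual points their method generates are irrelevant to the boundary, and suggest that it can be optimized further. We study how far any such optimization can go. We allow dual points to be removed, added or moved at will, provided that the classifier is preserved. Later we only require that most labels of a finite data set are preserved.

## 2 Decision Boundaries and Their Representations

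Throughout, $d\ge2$ is fixed and implicit constants may depend on it. We identify dual points with affine functions on $\mathbb R^d$. For a finite set $P$ of them, write $\mathcal R(P)=\max_{p\in P}p$. Every ReLU network computes a function $f=\mathcal R(P)-\mathcal R(N)$, called a *DCPA function*.

### 2.1 From Level Set to Representation

Put $\Phi=\mathcal R(P\cup N)$. A *cell* is a maximal set of points at which the same members of $P\cup N$ attain $\Phi$. If the polyhedron $\{\ell=\Phi\}$ is $d$-dimensional, it is the *region* of $\ell$. The $(d-1)$-dimensional cells are the relative interiors of the facets of regions.

**Definition 1.** The *tropical count* $\#B(P,N)$ is the number of $(d-1)$-dimensional cells contained in $\{f=0\}$.

This is the count of Piwek et al. (2023). It is not determined by $f$. For example, $f(x,y)=y$ has count 1 for $P=\{y\}$, $N=\{0\}$, and count 2 for $P=\{y\pm x\}$, $N=\{\pm x\}$.

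**Definition 2.** An *$m$-piece classifier* is a nonempty bounded set $K=\operatorname{int}\overline K$ whose boundary is a union of at most $m$ convex $(d-1)$-polytopes with disjoint relative interiors, called *pieces*. A pair $(P,N)$ *represents* $K$ if $f>0$ on $K$ and $f<0$ outside $\overline K$. We write $\tau(K)$ for the least $\#B(P,N)$ over all such pairs.

### 2.2 Measuring the Cost of a Representation

Two bounds follow from classical work. If the pieces lie in the hyperplanes $h_i=0$, then labelling the affine pieces of $\sum_i|h_i|$ gives $\tau(K)=O(m^d)$. In the other direction, the positive regions partition $K$ into convex sets. The polyhedron of Chazelle (1984) therefore gives $\Omega(m^2)$ for $d\ge3$, via Proposition 3 below. We know of no better published bounds on $\tau$.

Small representations of a prescribed *function* are studied by Tran and Wang (2024) and Brandenburg et al. (2025). Here only the sign is prescribed, as in Brandenburg et al. (2024). Hansen and Podolskii (2015) and Anthony (2026) treat related sign representations on the Boolean cube, where the dimension grows. Stargalla et al. (2025) compare definitions of linear regions and study the complexity of counting them.

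The closest geometric result is that $m$ non-crossing $(d-1)$-simplices have a binary space partition of size $O(m^{d-1})$ for $d\ge3$ (Paterson and Yao, 1990). This does not bound $\tau$, because such a partition is usually not the set of regions of a convex function. See Jaume and Rote (2016) for this distinction.

### 2.3 Contributions

- We determine the worst case of $\tau$. The exponent is $d-1$, and the bounds match up to a constant for pieces of bounded complexity when $d\ge3$.
- We show that approximately fitting a finite data set can require a count of $\Omega(m^{\lfloor d/2\rfloor/2})$, even when the true classifier is a union of disjoint convex polytopes. The same bound holds for decision trees with affine tests.
- We deduce that almost every ReLU network fitting these data has that many geometrically distinct boundary pieces.

## 3 Tropical Complexity of Decision Boundaries

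We state the results and explain the ideas here. All proofs are in the appendix.

### 3.1 Pruning Dual Points

The first proposition is Voronoi condensing (Toussaint et al., 1984) in tropical language. It turns lower bounds on the number of dual points into lower bounds on the count.

**Proposition 3.** *Suppose $f=\mathcal R(P)-\mathcal R(N)$ takes both signs. There are disjoint $P'\subseteq P$ and $N'\subseteq N$ with $|P'|+|N'|\le2\,\#B(P,N)$ such that $\mathcal R(P')-\mathcal R(N')$ has the sign of $f$ wherever $f\ne0$.*

### 3.2 Exact Representation

We call the facets of a piece its *ridges*.

**Proposition 4.** *For all large $m$ there is an $m$-piece classifier $K$, with at most $2d$ ridges per piece, such that $\tau(K)=\Omega(m^{d-1})$.*

The example is a book whose spine has dimension $d-2$. For each coordinate of the spine, one page is cut into $n$ slabs along that coordinate. Convexity transfers all these cuts to the spine, and from there to each of $n$ further, uncut pages.

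**Proposition 5.** *Every $m$-piece classifier has $\tau(K)=O(m^{d-1}\log m)$. If $d\ge3$ and each piece has $O(1)$ ridges, then $\tau(K)=O(m^{d-1})$.*

The proof uses the random order and the free cuts of Paterson and Yao (1990). However, each cut has three children: the two open sides and the cut itself. We solve the problem near each leaf by a small hyperplane arrangement, and glue the solutions into one convex function. Gluing bends the cuts slightly, and the middle children keep the decision boundary exactly in place.

**Corollary 6.** *For $d\ge3$, the maximum of $\tau$ over $m$-piece classifiers with at most $2d$ ridges per piece is $\Theta(m^{d-1})$.*

### 3.3 Fitting Finite Data

The book depends on its pages touching. Our second main result removes this degeneracy and also drops exact representation. The *error* of $f$ on a labelled finite set is the fraction of points at which $f$ is zero or has the wrong sign.

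**Proposition 7.** *Let $d\ge4$ and $k=\lfloor d/2\rfloor$. There is $c=c(d)>0$ with the following property. For all large $n$ there are $O(n)$ pairwise disjoint convex $d$-polytopes, with $O(n^2)$ facets in total, and a finite set $X$ avoiding their boundaries. Label a point of $X$ positive if it lies in a polytope, and negative otherwise. Whenever $\mathcal R(P)-\mathcal R(N)$ has error at most $c$ on $X$,*
$$|P|+|N|\ge cn^k\qquad\text{and}\qquad \#B(P,N)\ge cn^k .$$

With $m=\Theta(n^2)$, the bound is $\Omega(m^{\lfloor d/2\rfloor/2})$. Together with Proposition 5, it shows that the worst case for this relaxed problem is $m^{\Theta(d)}$.

The data lie on a product of $k$ parabolas. A tournament between the factors keeps the polytopes disjoint, while allowing each factor to change the label on its own. We stretch the parabolas at very different rates, an idea taken from the stretched grid of Bukh et al. (2011). If there are few dual points, we can then find a subgrid on which an average of $\Phi$ can always be increased, which is impossible. This last step is in the spirit of the acyclicity theorem of Edelsbrunner (1990).

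**Remark 8.** The set $X$ is covered by $O(1)$ convex sets, each containing data of only one class. So no argument based on covering by convex sets, such as Chazelle's, could prove Proposition 7.

**Corollary 9.** *Every binary decision tree with affine tests and error at most $c$ on $X$ has at least $cn^k$ leaves. In particular, every binary space partition of the facets of these polytopes has at least $cn^k$ cells.*

### 3.4 Generic ReLU Networks

One might hope that the extra pieces are coplanar and can be merged afterwards. For typical weights they are not. The next proposition is a boundary version of a familiar genericity argument (Hanin and Rolnick, 2019).

**Proposition 10.** *Fix a fully connected ReLU architecture with biases and an affine output. For Lebesgue-almost all parameters, the pair $(P,N)$ computed by Piwek et al. (2023) has the following property. Its count $\#B(P,N)$ equals the number of hyperplanes that contain a $(d-1)$-dimensional part of $\{f=0\}$.*

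**Corollary 11.** *For $d\ge4$ and all large $m$, there is a finite data set that some ReLU network classifies perfectly with a boundary of at most $m$ pieces. Yet in every fully connected architecture, almost every network with error at most $c$ has boundary pieces in $\Omega(m^{\lfloor d/2\rfloor/2})$ distinct hyperplanes.*

## 4 Discussion

In the plane, where the experiments of Piwek et al. (2023) take place, an optimal representation overcounts by at most a logarithmic factor. From dimension three on, the overcount can be polynomial, whichever dual points are chosen.

**Limitations and extensions.**

1. A logarithmic gap remains between Propositions 4 and 5, for $d=2$ and for pieces with many ridges.
2. For finite data we only locate the exponent between $\lfloor d/2\rfloor/2$ and $d-1$. The lower bound is superlinear for $d\ge6$.
3. The constant $c$ comes from Ramsey's theorem and is very small. The margin of $X$ is also very small relative to its diameter. We do not know whether Proposition 7 holds with inverse-polynomial margin.
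4. Our bounds concern representations. They do not limit algorithms that find the geometric count by other means.

**Regularizing the count.** Corollary 11 applies to the geometric count, however it is computed. An arbitrarily small Gaussian perturbation of the simple network keeps all its labels with high probability. Yet it raises the number of pieces from $m$ to $\Omega(m^{\lfloor d/2\rfloor/2})$. On such data, a regularizer can reach the simplest boundary only by driving the weights exactly into a null set.

## Appendix

### Proof of Proposition 3

Call a region positive if its function is in $P\setminus N$, and negative if it is in $N\setminus P$. Let $P'$ consist of the functions of positive regions that have a facet in $\{f=0\}$. Define $N'$ likewise from negative regions. Each facet belongs to two regions, which gives the size bound.

Let $f(x)>0$, and let $\nu$ be the function of any negative region. Choose $y$ generically in the interior of that region, so that the segment $(x,y]$ passes between regions only through relative interiors of facets. The segment starts in a positive region. So at some point $z$ it passes from the region of some $p\in P\setminus N$ to a region that is not positive.

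The facet at $z$ lies in $\{f=0\}$, so $p\in P'$. The affine function $p-\nu$ is nonnegative at $z$ and negative at $y$, hence positive at $x$. Thus $P'\neq\emptyset$, and $\mathcal R(P')(x)>\nu(x)$ for every $\nu\in N'$. The case $f(x)<0$ is symmetric. ∎

### Proof of Proposition 4

Write $\mathbb R^d=\mathbb R^{d-2}\times\mathbb R^2$ and put $Q=[0,2n]^{d-2}$. Take triangles $T_1,\dots,T_{d-2},T'_1,\dots,T'_n\subset\mathbb R^2$ that have the origin as a vertex and are otherwise pairwise disjoint. Consider the prisms
$$B_{a,i}=\big(Q\cap\{2i\le x_a\le2i+1\}\big)\times T_a\quad(a\le d-2,\ 0\le i<n),\qquad B'_j=Q\times T'_j\quad(j\le n).$$
Let $K$ be the union of their interiors. Distinct prisms meet only in $Q\times\{0\}$, so their $(d-1)(2d-1)n$ facets are pieces as required.

By Proposition 3, it suffices to show that $|P|\ge n^{d-1}$ whenever disjoint sets $P,N$ represent $K$. The interior of a positive region is a connected subset of $K$, so the region lies in one prism. Hence each prism is a union of positive regions.

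For $u\in\{0,\dots,n-1\}^{d-2}$, put $z_u=(2u_1+\frac12,\dots,2u_{d-2}+\frac12,0,0)$. Choose $\ell_{u,j}\in P$ whose region contains $z_u$ and lies in $B'_j$. Different values of $j$ give different functions.

Suppose $\ell_{u,j}=\ell_{u',j}$ with $u_a\ne u'_a$. Then $\Phi$ is affine on the segment $[z_u,z_{u'}]$. An interior point $y$ of this segment close to $z_u$ lies in $B_{a,u_a}$. Choose $\ell$ whose region contains $y$ and lies in $B_{a,u_a}$. On the segment, $\Phi-\ell$ is affine and nonnegative, and it vanishes at $y$. So it vanishes at $z_{u'}$, and $z_{u'}\in B_{a,u_a}$, which is false. The $n^{d-1}$ functions $\ell_{u,j}$ are therefore distinct. ∎

### Proof of Proposition 5

Let the pieces be $F_i\subset H_i=\{h_i=0\}$, with relative interiors $F_i^\circ$ and relative boundaries $\partial F_i$. A hyperplane *crosses* a set if the set has points strictly on both sides. A relatively open convex set that meets a hyperplane is either contained in it or crossed by it.

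**Step 1: zones.** For $J\subseteq[m]$, the *faces* of $\mathcal A_i(J)$ are the nonempty subsets of $H_i$ obtained by prescribing the sign ($-$, $0$ or $+$) of each $h_j$, $j\in J$. Faces of dimension $d-1$ are *chambers*. A *zone pair* consists of a chamber whose closure meets $\partial F_i$ and a face contained in that closure. Let $Z(t)$ be the largest number of zone pairs over all $i$ and all $|J|\le t$.

We use two theorems on an arbitrary arrangement of $t$ hyperplanes in $\mathbb R^e$. Sum the number of faces of each chamber over all chambers that meet a given set.

- If the set is a hyperplane, the sum is $O(t^{e-1})$ (Edelsbrunner et al., 1993).
- If the set is the boundary of a convex body, the sum is $O(t^{e-1}\log(t+1))$ (Aronov et al., 1993).

For small $\varepsilon$, a chamber whose closure meets $\partial F_i$ meets the boundary of the inner or outer $\varepsilon$-parallel body of $F_i$ in $H_i$. It also meets one of the two $\varepsilon$-translates, within $H_i$, of the affine hull of some ridge. Hence $Z(t)=O(t^{d-2}\log(t+1))$. If pieces have $O(1)$ ridges, as they always do for $d=2$, then $Z(t)=O(t^{d-2})$. It is therefore enough to prove
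$$\tau(K)=O(W),\qquad W=m\Big(Z(m)+\sum_{t=1}^m\frac{Z(t)}t\Big).$$

**Step 2: a ternary tree.** The nodes of the tree are relatively open convex polyhedra, and the root is $\mathbb R^d$. *Splitting* a leaf $G$ by a hyperplane $h=0$ that crosses it gives three children $G^-,G^0,G^+$, according to the sign of $h$.

A *fragment* of $F_i$ is a nonempty set $G\cap F_i^\circ$, where $G$ is a current leaf not contained in $H_i$. It is *free* if $G\cap H_i\subseteq F_i^\circ$. If it is not free, convexity shows that both $G\cap H_i$ and the closure of the fragment meet $\partial F_i$.

Take a uniformly random permutation $\pi$ of $[m]$, and put $J_t=\{\pi(1),\dots,\pi(t)\}$. In round $t$, with $j=\pi(t)$, do the following.

1. Split by $H_j$ every leaf that is crossed by $H_j$ and either meets $F_j$ or contains a fragment crossed by $H_j$.
2. While there is a free fragment $G\cap F_i^\circ$, split $G$ by $H_i$.

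No fragment is free at the start of a round. At the end, every leaf that meets $F_i$ is contained in $H_i$.

A split in the second phase removes its fragment. It cuts no other fragment, because the sets $F_i^\circ$ are disjoint. By induction, after round $t$ every fragment of $F_i$ has the form $\psi\cap F_i^\circ$ for a face $\psi$ of $\mathcal A_i(J_t)$.

Let $Y_{i,t}$ be the number of fragments of $F_i$ crossed by $H_{\pi(t)}$ at the start of round $t$. Each is $\psi\cap F_i^\circ$ for a different face $\psi$ of $\mathcal A_i(J_{t-1})$, whose closure meets $\partial F_i$. The closure of one of the two halves of $\psi$ then meets $\partial F_i$. So the face $\psi\cap H_{\pi(t)}$ of $\mathcal A_i(J_t)$ occurs in a zone pair.

Moreover, $\pi(t)$ is *essential* for that face. This means that omitting it enlarges the flat cut out in $H_i$ by the hyperplanes of $J_t$ that contain the face. A face has at most $d-1$ essential indices, and given $J_t$, the index $\pi(t)$ is uniform in $J_t$. Thus
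$$\mathbb E\,Y_{i,t}\le(d-1)Z(t)/t .$$

Put $Y_i=\sum_tY_{i,t}$. There are three kinds of split.

- At most $\sum_iY_i$ splits are caused by crossed fragments.
- At most $1+2Y_i$ splits are caused by free fragments of $F_i$, since each crossing adds at most two fragments.
- At most $Z(m)$ leaves are split because they meet $F_j$ in the round of $j$. Indeed, their intersections with $H_j$ are disjoint unions of faces of $\mathcal A_j([m])$, and each meets $\partial F_j$.

Hence some permutation gives a tree with $O(W)$ leaves. Fix this tree.

**Step 3: local solutions.** For a leaf $G$, put
$$I(G)=\{i:F_i\cap G\ne\emptyset\},\qquad \Phi_G=\sum_{i\in I(G)}|h_i|.$$
A relatively open convex set that is disjoint from a polyhedron lies in an open half-space disjoint from it (Rockafellar, 1970, Theorem 20.2). So $G$ lies in an open convex set $U_G$ that misses every $F_i$ with $i\notin I(G)$.

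The *local arrangement* of $G$ consists of the hyperplanes $H_i\subset\mathbb R^d$, $i\in I(G)$, all of which contain $G$. For each of its open chambers $C$, the set $C\cap U_G$ is nonempty, convex and disjoint from $\partial K$. Label $C$ positive if this set lies in $K$, and negative otherwise. Every point of $(\overline C\cap U_G)\setminus\partial K$ then has the class given by the label of $C$.

**Step 4: gluing.** We claim that for every node $G$ and compact $E\subseteq G$, there are affine functions $\lambda_{G'}$, indexed by the leaves $G'$ below $G$, such that the following holds at every $x\in E$:

> Every leaf $G'$ that maximizes $\Phi_{G'}(x)+\lambda_{G'}(x)$ satisfies $x\in U_{G'}$.

For fixed $\lambda_{G'}$, the set of points where this holds is open.

The claim is trivial for a leaf. Let $G$ be split by $h=0$. Apply induction to $G^0$ and $E\cap\{h=0\}$. By openness and compactness, the resulting functions work on $E\cap\{|h|\le3\delta\}$ for some $\delta>0$. Next apply induction to $G^\pm$ and $E\cap\{\pm h\ge\delta\}$.

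Let $A$ bound the absolute values on $E$ of all the functions $\Phi_{G'}+\lambda_{G'}$ obtained so far, and take $M>2A/\delta$. Add $M(\pm h-2\delta)$ to every $\lambda_{G'}$ below $G^\pm$. On $E$, a leaf below $G^\pm$ can now be maximal only where $\pm h>\delta$. A leaf below $G^0$ can be maximal only where $|h|<3\delta$. This proves the claim.

We may assume $\overline K\subset(-1,1)^d$. Apply the claim to the root and $E=[-3,3]^d$. For each leaf $G$ and local chamber $C$, let $\ell_{G,C}$ be the affine function that equals $\Phi_G+\lambda_G$ on $C$. Put it in $P$ or $N$ according to the label of $C$.

Also put the $2d$ functions $M'(\pm x_a-2)$ in $N$. For large $M'$, their maximum exceeds every $\ell_{G,C}$ outside $E$, and none of them is maximal on $[-1,1]^d$. Whenever $\ell_{G,C}$ is maximal at $x$, we thus have $x\in\overline C\cap U_G$. By Step 3, $(P,N)$ represents $K$.

**Step 5: the count.** A $(d-1)$-cell in $\partial K$ is the relative interior of a facet of the region of some $\ell_{G,C}$. It shares a $(d-1)$-dimensional set with some $F_i$. This set lies in $\overline C\cap U_G$, so $i\in I(G)$ and $H_i$ contains a facet of $C$. A region has at most one facet in $H_i$. Hence
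$$\#B(P,N)\le2\sum_Gw(G),$$
where $w(G)$ is the number of *walls*, that is, $(d-1)$-faces, of the local arrangement of $G$.

Let $w'(G)$ count the walls lying in those $H_i$ for which $G$ meets $\partial F_i$. Fix $i$. In each leaf $G$ that meets $\partial F_i$, choose a face $\psi_G$ of $\mathcal A_i([m])$ that meets $\partial F_i$. Every wall of $G$ in $H_i$ contains a chamber of $\mathcal A_i([m])$ with $\psi_G$ in its closure. Different pairs of a leaf and a wall give different zone pairs. So $\sum_Gw'(G)\le mZ(m)$.

Any remaining walls of $G$ lie in an $H_i$ with $G\subseteq F_i^\circ$, and there is at most one such $i$. Each of these walls splits a different chamber of the local arrangement with $H_i$ removed. That arrangement has at most $w'(G)$ walls, and hence at most $1+2w'(G)$ chambers. Thus $w(G)\le1+3w'(G)$, and $\#B(P,N)=O(W)$. ∎

Corollary 6 follows from Propositions 4 and 5.

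### Proof of Proposition 7

It suffices to bound $|P|+|N|$. Each class will contain a constant fraction of $X$, so for small $c$, Proposition 3 then gives the bound on $\#B$. We may assume $d=2k$. For odd $d$, multiply the polytopes by $[-1,1]$ and $X$ by $\{0\}$.

**Constants.** Let $q=2^k$. By the product Ramsey theorem (Graham et al., 1990), there is $r$ such that every colouring of $[r]^k$ with $k^{q^k}$ colours is constant on a product of $k$ four-element sets. Put
$$w=qr,\qquad L=8kw^k.$$
We may assume that $w$ divides $n$. Put $D=n^{2k}$.

**The data.** For $a\in[k]$ and $0\le i\le nD+1$, let $\gamma_a(i)=(\rho_a^i,\rho_a^{2i})$, where $\rho_a>2$ is chosen below. Set
$$X=\big\{\gamma(\mathbf i)=(\gamma_1(i_1),\dots,\gamma_k(i_k)):\mathbf i\in[nD]^k\big\}.$$
Let $\Delta_a(i)$ be the triangle with vertices $\gamma_a(i-1),\gamma_a(i),\gamma_a(i+1)$, and let $g_a(i)$ be its centroid.

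We choose $\rho_1,\dots,\rho_k$ in order. Given $\rho_a$ for all $a<b$, take $\eta_b\in(0,1)$ so small that
$$(1-\eta_b)g_a(i)+\eta_b\gamma_a(i')\in\Delta_a(i)\qquad(a<b,\ \ i,i'\in[nD]).\tag{1}$$
Put $\rho_b=2/\eta_b$. Then
$$(1-\eta_b)\gamma_b(i)+\eta_b\gamma_b(i')\in\Delta_b(i')\qquad(i<i').\tag{2}$$

To check (2), write $\rho=\rho_b$ and scale the axes so that $\Delta_b(i')$ has vertices $(\rho^{-1},\rho^{-2})$, $(1,1)$ and $(\rho,\rho^2)$. The point $(x,y)$ in (2) lies on the chord from $(s,s^2)$ to $(1,1)$, where $0<s\le\rho^{-1}$. It satisfies $2/\rho\le x\le1$ and $y\le1$. This chord is on or above the side from $(\rho^{-1},\rho^{-2})$ to $(1,1)$. The top side has height $(\rho+\rho^{-1})x-1\ge1$ at $x$. So the point is in the triangle.

**The polytopes.** In each factor $a$, divide $[nD]$ into $n$ consecutive *blocks* $(a,j)$, $j\in[n]$, of length $D$. Let $A_{a,j}$ be the triangle bounded by the chord through the first and last points of the block and by the tangents to the parabola at those points. It contains the block.

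If these two points have abscissae $s$ and $t$, then the function $y-(s+t)x+st$ is nonpositive on $A_{a,j}$. It is positive on every other $A_{a,j'}$. Indeed, if that block has endpoints $s',t'$, the values at the three vertices are
$$(s'-s)(s'-t),\qquad (t'-s)(t'-t),\qquad \tfrac12\big[(s'-s)(t'-t)+(s'-t)(t'-s)\big].$$
So each triangle is disjoint from the convex hull of the other triangles in its factor.

The *type* of a block $(a,j)$ is $j\bmod q$, read as a string $\sigma$ of $k$ bits. For $a<b$, a block of type $\sigma$ in factor $a$ *beats* a block of type $\sigma'$ in factor $b$ if $\sigma[b]=\sigma'[a]$. Otherwise the second block beats the first.

For each block $(a,j)$ whose type has $\sigma[a]=1$, let $K_{a,j}$ be the product of the following polygons:

- in factor $a$, the triangle $A_{a,j}$;
- in each factor $b\ne a$, the convex hull of all $A_{b,j'}$ such that $(a,j)$ beats $(b,j')$.

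There are at most $kn$ such polytopes, each with at most $3kn$ facets. They are pairwise disjoint. For equal $a$, they are disjoint in factor $a$. If instead $(b,j')$ beats $(a,j)$, then $K_{a,j}$ and $K_{b,j'}$ are disjoint in factor $b$.

A data point is positive exactly when its block in some factor $a$ beats all its other blocks and has $\sigma[a]=1$. Dilate the polytopes slightly, so that they remain disjoint and $X$ avoids their boundaries with the same labels.

The label depends only on the vector of types, and it has the following property.

> $(*)$ For every type vector and every factor $b$, the label can be changed by changing only the type in factor $b$.

Indeed, the bits $\sigma[a]$, $a\ne b$, of the new type can be chosen to beat all other factors. The remaining bit $\sigma[b]$ then sets the label.

Since $X$ is in convex position, the convex hulls of the $q^k$ type classes also give the cover in Remark 8.

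**The lower bound.** Suppose that
$$S=|P\cup N|\le\frac{n^k}{4(wL)^k}$$
and that the error is at most $1/(8w^k)$. We derive a contradiction for large $n$.

Order $P\cup N$, and call the first function that attains $\Phi(x)$ the *owner* of $x$. The set of points with a given owner is convex.

A *$b$-line* of a grid is obtained by varying coordinate $b$ only. Along a line, two distinct owners cannot occur in the order $\ell,\ell',\ell,\ell'$, because the corresponding chords of the parabola cross. A sequence on $u$ symbols without such an alternation changes symbol fewer than $2u$ times (Sharir and Agarwal, 1995).

*Step 1: a stable sample.* Call $\mathbf i\in[nD]^k$ *stable* if all $\gamma(\mathbf i')$ with $\|\mathbf i'-\mathbf i\|_\infty\le1$ have the same owner. By convexity, that function then owns the whole *box* $\prod_a\Delta_a(i_a)$. Each line of $\{0,\dots,nD+1\}^k$ has fewer than $2S$ changes of owner. So the fraction of unstable indices is $O(S/(nD))=O(n^{-k-1})$.

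Choose $\mathbf o\in[D]^k$ uniformly, and sample the indices $i_a=(j_a-1)D+o_a$ for $\mathbf j\in[n]^k$. The $D^k$ possible samples partition $[nD]^k$. Hence the expected number of unstable sampled indices is $O(1/n)$. By Markov's inequality, with probability at least $1/2$, at most $\frac14(n/w)^k$ sample points are misclassified.

Fix a sample that meets this error bound and has no unstable index. From now on, identify it with $[n]^k$.

*Step 2: staircases.* Suppose $\mathbf j$ and $\mathbf j'$ have the same owner, agree in all coordinates after $b$, and satisfy $j_b<j'_b$. Let $\mathbf j''$ be $\mathbf j$ with $j_b$ replaced by $j'_b$. We show that $\mathbf j''$ has that owner too.

Let $\mathbf i,\mathbf i'$ be the indices of $\mathbf j,\mathbf j'$. The box of $\mathbf j$ contains the point $z$ with components $g_a(i_a)$ for $a<b$ and $\gamma_a(i_a)$ for $a\ge b$. By convexity, $(1-\eta_b)z+\eta_b\gamma(\mathbf i')$ has the same owner as $\mathbf j$. By (1) and (2), this point lies in the box of $\mathbf j''$, which has a single owner.

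*Step 3: rich directions.* Call a sample point *$b$-rich* if its owner owns at least $L$ sample points on the $b$-line through it. Call it *poor* if it is not $b$-rich for any $b$.

Consider the poor points with a given owner and given coordinates after $b$. Choose one whose $b$-th coordinate is smallest. By Step 2, every value of the $b$-th coordinate among these points gives a point with that owner on the $b$-line of the chosen point. So fewer than $L$ values occur.

Applying this for $b=k,\dots,1$ shows that each function owns fewer than $L^k$ poor points. There are thus at most $SL^k\le\frac14(n/w)^k$ poor points.

*Step 4: a good window.* Divide $[n]^k$ into $(n/w)^k$ cubes of side $w$, called *windows*. Call a window *mixed* if, for some $b$, it contains two $b$-rich points on a common $b$-line with different owners.

The $b$-rich points on a $b$-line have at most $n/L$ owners, so their owner changes fewer than $2n/L$ times. There are $kn^{k-1}$ lines. Hence at most $2kn^k/L=\frac14(n/w)^k$ windows are mixed.

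It follows that some window is not mixed and contains neither a poor point nor a misclassified point. Fix such a window.

*Step 5: a common mean.* In each factor, the window consists of $r$ consecutive periods of the $q$ types. So a point of the window is given by a period vector $\mathbf p\in[r]^k$ and a type vector $\mathbf t$. Choose a direction $b(\mathbf p,\mathbf t)$ in which this point is rich.

Colour $\mathbf p$ by the function $\mathbf t\mapsto b(\mathbf p,\mathbf t)$. By the choice of $r$, we can keep four periods in each factor so that $b(\mathbf p,\mathbf t)=b(\mathbf t)$ depends only on $\mathbf t$.

In factor $a$, the four kept periods lie on four disjoint arcs of the parabola. Choose points $e_1,\dots,e_4$ on the parabola, with $e_1$ before the first arc and $e_2,e_3,e_4$ in the three gaps. Let $v_a$ be the crossing point of the chords $e_1e_3$ and $e_2e_4$.

The four arcs lie in the four different open quadrants determined by the lines of these chords. So for every type $\sigma$, the point $v_a$ is in the convex hull of the four kept points of type $\sigma$. Let $\mu_{a,\sigma}$ be a probability measure on those four points with mean $v_a$. The mean does not depend on $\sigma$.

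*Step 6: the contradiction.* Let $\Psi(\mathbf t)$ be the mean of $\Phi$ under $\mu_{1,t_1}\otimes\dots\otimes\mu_{k,t_k}$. Choose $\mathbf t$ that maximizes $\Psi$, and put $b=b(\mathbf t)$. By $(*)$, some $\mathbf t'$ has the opposite label and differs from $\mathbf t$ only in factor $b$.

Fix a kept point of type $t_a$ in each factor $a\ne b$, and regard all functions as functions of factor $b$. The four kept points of type $t_b$ are $b$-rich. Since the window is not mixed, they have a common owner $\ell$.

These points are correctly classified. So are the four kept points of type $t'_b$, which have the opposite label. Hence $\ell<\Phi$ at the latter points, and
$$\int\Phi\,d\mu_{b,t'_b}>\int\ell\,d\mu_{b,t'_b}=\ell(v_b)=\int\ell\,d\mu_{b,t_b}=\int\Phi\,d\mu_{b,t_b}.$$
Averaging over the other factors gives $\Psi(\mathbf t')>\Psi(\mathbf t)$, a contradiction. ∎

### Proof of Corollary 9

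Shift the thresholds slightly so that no data point lies on a test hyperplane and no outcome changes. Give each leaf the zero function. Working upwards, at a node with test $h>0$, add $Mh$ to the functions in the positive subtree and $-Mh$ to those in the other.

If $M$ is large enough at each node, the unique maximal function at each data point belongs to the leaf that the point reaches. Put these functions in $P$ or $N$ according to the leaf labels, and apply Proposition 7.

Each open cell of a binary space partition of the facets lies in one class. After a small generic translation, the partition is therefore a decision tree without error on $X$. ∎

### Proof of Proposition 10

For an activation pattern $s$, let $A_s$ be the set where the pre-activations of active neurons are $\ge0$ and those of inactive neurons are $\le0$. These convex polyhedra cover $\mathbb R^d$. On $A_s$, the network equals an affine function $f_s$ whose coefficients are polynomials in the parameters.

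Because of the output bias, almost surely no $f_s$ is identically zero. If $s$ has a layer with no active neuron, then $f_s$ is constant, so $f$ has no zero on $A_s$.

Suppose $s\ne s'$ both have an active neuron in every layer. Say that neuron $v$ is active in $s$ but not in $s'$. Consider the polynomial
$$f_s(0)\,\partial_1f_{s'}-f_{s'}(0)\,\partial_1f_s .$$
Its derivative with respect to the bias $\beta_v$ of $v$ is $\frac{\partial f_s(0)}{\partial\beta_v}\,\partial_1f_{s'}$, which is positive when all weights equal 1. So the polynomial is nonzero. Hence, almost surely, the nonempty sets $Z_s=A_s\cap\{f_s=0\}$ lie in pairwise distinct hyperplanes $\{f_s=0\}$.

Let $F_l$ be the output of layer $l$, and let $A_l=A_l^+-A_l^-$ be its weight matrix. The recursion of Piwek et al. (2023) gives
$$\mathcal R(N_l)=A_l^-\mathcal R(P_{l-1})+A_l^+\mathcal R(N_{l-1}),\qquad \mathcal R(P_l)=\mathcal R(N_l)+F_l .$$
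By induction, $\mathcal R(P)$ and $\mathcal R(N)$ are affine on each $A_s$. So $\Phi$ is affine on $Z_s$, and the relative interior of $Z_s$ lies in one cell. That cell is contained in $\{f=0\}$.

The $(d-1)$-cells in $\{f=0\}$ therefore correspond bijectively to the $(d-1)$-dimensional sets $Z_s$, and hence to their hyperplanes. ∎

### Proof of Corollary 11

Apply Proposition 7 with $n=\Theta(\sqrt m)$, so that there are at most $m$ facets. Write each polytope as $\{x:\min_i\ell_{\alpha,i}(x)\ge0\}$, with one affine function for each facet. The function $\max_\alpha\min_i\ell_{\alpha,i}$ is computed by a ReLU network. It classifies $X$ correctly, and its zero set is the union of the facets. The second statement follows from Propositions 7 and 10. ∎
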